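# The Exact Limit of Covariance-Insured Classification with Ultrahigh-Dimensional Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation allows features with no mean difference to contribute to classification, but it has not been known how much of this contribution can be learned from a small sample. We consider two Gaussian classes with a sparse mean difference, Mahalanobis distance at least $\Delta$, and a correlation matrix with $\ell_h$-sparse rows and condition number at most $\kappa$. We prove that the minimax misclassification rate over all rules converges to
$$\Phi\Big(-\frac{\Delta}{2}\tanh\Big(N\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\Big).$$
Here $N\in\{0,1,\dots,\infty\}$ is an explicit function of the growth exponents of the dimension and the two sparsity levels. The result holds everywhere except on the boundaries where $N$ jumps. The case $N=1$ is the error of the independence rule found by Bickel and Levina (2004), and $N=\infty$ is the Bayes error. One tuning-free, polynomial-time procedure attains the limit in every phase. We also characterize when asymptotically optimal classification is possible, and find the exact share of the Mahalanobis distance that screening can retain.

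## 1. Introduction

Genomic and imaging studies often measure many thousands of correlated features on a few dozen subjects, with the aim of assigning new subjects to clinical classes. Usually few features differ in mean between the classes. Other features can still be useful, because they predict the noise in those few and allow it to be removed.

The theory of this problem has developed at two extremes. Bickel and Levina (2004) analyzed the independence rule, which ignores correlation. They showed that when the means can be estimated, its worst-case error is $\Phi(-\sqrt\kappa\,\Delta/(1+\kappa))$. Fan and Fan (2008) combined this rule with screening. At the other extreme, Shao et al. (2011) attained the Bayes error $\Phi(-\Delta/2)$ when the covariance matrix is sparse enough for thresholding to be consistent in operator norm. A separate literature assumes sparsity of the discriminant direction (Cai and Liu, 2011; Mai, Zou and Yuan, 2012; Cai and Zhang, 2019) or of the precision matrix (Fan, Jin and Yao, 2013). Neither property follows from sparsity of the covariance matrix.

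Li et al. (2016) proposed an intermediate approach, covariance-insured screening (CIS). It starts from the marginally informative features and explores the thresholded covariance graph to a chosen depth, in search of marginally uninformative but jointly informative (MUJI) features. Their theory assumes a consistently estimable covariance matrix, and they examine the depth by simulation. Their proposal raises a basic question. To what depth can any method follow the correlations, and what error remains when it has to stop? Table 1 summarizes the available results.

**Table 1.** Theory for Gaussian classification with unknown covariance

| Work | Structure | Limiting error | Lower bound for all rules? |
|---|---|---|---|
| Bickel and Levina (2004) | bounded condition number | that of the independence rule | no |
| Shao et al. (2011), Li et al. (2016) | sparse, estimable covariance | Bayes error | no |
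| Fan, Jin and Yao (2013) | very sparse precision matrix | $0$ or $1/2$ | yes |
| Cai and Zhang (2019) | sparse discriminant direction | Bayes error, with rate | yes |
| This paper | sparse covariance, estimable or not | exact value in every phase | yes |

In this paper we answer the question exactly. With $\delta$ the mean difference and $\Sigma$ the covariance matrix, the data determine a number $N$ of the directions $\delta,\Sigma\delta,\Sigma^2\delta,\dots$. An iterated version of CIS finds these directions, and no rule, linear or not, does better in the worst case. To our knowledge, even the optimality of the Bickel–Levina constant among all rules is new.

Several ingredients are classical. The directions $\Sigma^t\delta$ underlie conjugate gradients and partial least squares (Helland, 1988; Chung and Keleş, 2010). The Chebyshev bound for them is sharp (Greenbaum, 1979) and is optimal among algorithms restricted to matrix-vector products (Nemirovsky, 1992). Andoni, Krauthgamer and Pogrow (2019) prove related query bounds for local solvers. Our lower bound restricts only the sample size. Its prior adapts the random sparse rows of Cai and Zhou (2012), and its analysis uses Gaussian integration by parts with posterior replicas, as in Lelarge and Miolane (2019). Our algorithm borrows truncation from Yuan and Zhang (2013) and a sparse correction step from transfer learning (Li, Cai and Li, 2022). The phase $N=0$ is essentially known (Ingster, Pouet and Tsybakov, 2009).

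Section 2 describes the procedure and Section 3 states the theory. Section 4 evaluates the limit in examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Iterated covariance-insured screening and classification

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $\ell_q$ norm. A set used as a subscript restricts a vector or matrix to that set. Let $x_+=\max(x,0)$, and let $\eta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$, applied coordinatewise. Following Bickel and Levina (2008), put
$$C_{h,p}(\Sigma)=\max_i\sum_j|\Sigma_{ij}|^h,\qquad 0^0=0.$$

### 2.2. Method

The label $Y$ is uniform on $\{1,2\}$, and given $Y=k$ the feature vector $X$ has law $N_p(\mu_k,\Sigma)$. We observe $n$ independent vectors from each class. Let $\delta=\mu_1-\mu_2$ and $\Delta_p=(\delta'\Sigma^{-1}\delta)^{1/2}$, and let $\Gamma$ be the correlation matrix. For a subspace $\mathcal U\subset\mathbb R^p$, put
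$$\Delta(\mathcal U)=\max_{0\ne w\in\mathcal U}\frac{w'\delta}{(w'\Sigma w)^{1/2}},\qquad \Delta(\{0\})=0 .$$
The best rule based on the scores $\{w'X:w\in\mathcal U\}$ has error $\Phi(-\Delta(\mathcal U)/2)$. For a set $S$ of features, $\Delta(S)$ refers to the corresponding coordinate subspace.

Let $\mathcal K_t=\operatorname{span}\{\delta,\Sigma\delta,\dots,\Sigma^{t-1}\delta\}$. Its vectors involve only features within $t-1$ edges of the support of $\delta$ in the covariance graph. Let $\Delta^{(t)}$ denote $\Delta(\mathcal K_t)$ computed after scaling the features to unit variance, with $\Delta^{(0)}=0$ and $\Delta^{(\infty)}=\Delta_p$. Define
$$e_t(\kappa)=\tanh\Big(t\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),\qquad e_\infty(\kappa)=1 .$$
The following lemma is the classical conjugate gradient bound and its sharpness.

**Lemma 1.** *Let $1\le t<\infty$.*

*(i) If $\Sigma$ has condition number at most $\kappa$, then $\Delta(\mathcal K_t)\ge e_t(\kappa)\Delta_p$.*

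*(ii) For $0<\lambda_-<\lambda_+$, there is a symmetric tridiagonal matrix $J=(J_{ij})_{0\le i,j\le t}$ with $J_{i,i+1}>0$ and spectrum in $[\lambda_-,\lambda_+]$, whose leading $t\times t$ block $J_\circ$ satisfies*
$$(J_\circ^{-1})_{00}=e_t(\lambda_+/\lambda_-)^2\,(J^{-1})_{00}.$$

### 2.3. Screening and classification steps

Let $m=\lceil\log n\rceil$. Split the data into $m+3$ batches, each with $n_0=\lfloor n/(m+3)\rfloor$ observations per class. Set
$$\alpha=\frac{\log n}{\sqrt{n_0}},\qquad \tau=\sqrt{\frac{\log n\,\log p}{n_0}} .$$
The *trimmed* vector $\mathcal T(w)$ keeps the fewest largest coordinates of $w$ for which the discarded part has norm at most $\|w\|/\log n$, and is then rescaled to unit length. We set $\mathcal T(w)=0$ if $w=0$ or if more than $n^{\log n}$ coordinates would be kept.

*Screening step*

1. Divide each feature by its pooled standard deviation in the first batch.

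2. Let $\hat\delta$ be the difference of the class means in the second batch, and set $v_0=\mathcal T(\eta_\tau(\hat\delta))$.

3. For $t=0,\dots,m-1$, let $\hat\Sigma$ be the pooled covariance matrix of a new batch. Let $S$ be the support of $v_t$, and write $v=(v_t)_S$. For each feature $j$, compute
$$y_j=\hat\Sigma_{Sj},\qquad z_j=\eta_{2\alpha}(y_j),\qquad \tilde w_j=z_j'v\,\mathbb 1\{\|z_j\|>\tau\},$$
$$w_j=\tilde w_j+\eta_\tau(y_j'v-\tilde w_j).$$
Set $v_{t+1}=\mathcal T(w)$, with $v_{t+1}=0$ if $v_t=0$.

4. Let $\hat{\mathcal U}=\operatorname{span}\{v_0,\dots,v_m\}$, and let $\hat S$ be the union of the supports of $v_0,\dots,v_m$.

*Post-screening classification*

5. Project the last batch onto $\hat{\mathcal U}$ and fit Fisher's rule, choosing class 1 if $\hat{\mathcal U}=\{0\}$. Call the resulting classifier $\hat\psi$.

**Remark.** Step 3 estimates $\Sigma v_t$. The term $\tilde w_j$ captures features with some strong correlations to $S$. The correction captures features whose correlations to $S$ are individually invisible but add up. No stopping rule is needed, since step 5 weights the directions on fresh data. The cost is $O(np^2)$ operations, and no model parameter is used.

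## 3. Theoretical properties

Fix $h\in[0,2)$, $\kappa>1$ and $\Delta>0$. Let $\Theta_n$ be the set of $(\mu_1,\mu_2,\Sigma)$ such that:

(A1) $\delta$ has at most $s$ nonzero entries;

(A2) $C_{h,p}(\Gamma)\le c$;

(A3) $\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)\le\kappa$;

(A4) $\Delta_p\ge\Delta$.

The sequences $p$, $s\ge2$ and $c\ge3$ satisfy, for some $\xi\in[0,1)$ and $\sigma,\gamma\ge0$:

(A5) $p/n\to\infty$, $\ \log p=n^{\xi+o(1)}$, $\ s=n^{\sigma+o(1)}$, $\ c=n^{\gamma+o(1)}$.

Polynomial dimension corresponds to $\xi=0$. Put $\theta=1-\xi$, and define
$$k_0=\sigma,\qquad k_{t+1}=\min\Big\{\theta,\ \frac{2\gamma+\max(h,2-h)\,k_t}{2-h}\Big\},\tag{3.1}$$
$$g(k)=\gamma-\frac{(2-h)\theta}{2}+\frac{hk}{2}+\frac{(1-h)_+(k-\xi)_+}{2},\tag{3.2}$$
$$N=\begin{cases}0,&\sigma>\theta,\\ 1+\#\{t\ge0:\ g(k_t)<0\},&\sigma<\theta.\end{cases}\tag{3.3}$$
When $\sigma<\theta$, both $k_t$ and $g$ are nondecreasing. We exclude the boundaries between phases:

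(A6) $\sigma\neq\theta$, and if $\sigma<\theta$ then $g(k_t)\ne0$ for all $t$.

**Remark.** Until it reaches $\theta$, the exponent $k_t$ describes how many coordinates of $\Sigma^t\delta$ can matter. Multiplying an $n^k$-sparse unit vector by the unknown $\Sigma$ incurs squared error at most $n^{g(k)+o(1)}$. Thus $N$ counts the directions obtained before this bound stops vanishing.

Let $R(\psi)$ be the probability that a trained rule $\psi$ misclassifies a new observation.

**Theorem 2. (Exact Minimax Misclassification Rate)** *Under (A5) and (A6),*
$$\lim_{n\to\infty}\ \inf_\psi\ \sup_{\Theta_n}R(\psi)=\Phi\big(-e_N(\kappa)\Delta/2\big),$$
*where the infimum is over all rules. For $N\ge1$, the lower bound holds even if both means are known and all variances equal one.*

**Theorem 3. (Adaptive Optimality)** *Under (A5) and (A6),*
$$\limsup_{n\to\infty}\ \sup_{\Theta_n}\big\{R(\hat\psi)-\Phi(-\Delta^{(N)}/2)\big\}\le0 .$$
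*In particular, $\hat\psi$ attains the limit in Theorem 2.*

**Remark.** Since $e_1(\kappa)=2\sqrt\kappa/(1+\kappa)$, the Bickel–Levina error is the minimax error precisely when $N=1$. For $N\ge2$ it can be strictly improved.

**Corollary 4. (Asymptotic Optimality)** *Assume (A5) and (A6). There are rules with $\sup_{\Theta_n}\{R(\psi)-\Phi(-\Delta_p/2)\}\to0$ if and only if $\sigma<\theta$ and one of the following holds:*

- *$h<1$ and $\gamma<(1-h)\min(\theta,1/2)$;*
- *$h=1$ and $\gamma=0$;*
- *$h>1$ and $\gamma=\sigma=0$.*

**Remark.** Shao et al. (2011, Theorem 3) require $h<1$ and $c(\log p/n)^{(1-h)/2}\to0$. On the scale of exponents this is $\gamma<(1-h)\theta/2$, which is stronger than necessary whenever $\xi>0$. For $h=0$, their requirement $n\gg c^2\log p$ is replaced by $n\gg c^2+c\log p$.

The same constant governs feature selection, even when a very large set may be retained.

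**Theorem 5. (Limit of Screening)** *Assume (A5) and (A6) with $\xi>0$, and fix $\epsilon_0\in(0,1)$. Taking the supremum over all data-dependent sets $\tilde S$ with $|\tilde S|\le p^{1-\epsilon_0}$,*
$$\lim_{n\to\infty}\ \sup_{\tilde S}\ \inf_{\Theta_n}\ \mathbb E\,\frac{\Delta(\tilde S)}{\Delta_p}=e_N(\kappa).$$
*The set $\hat S$ of step 4, which has size $p^{o(1)}$, attains this limit.*

## 4. Numerical illustrations

The numbers in this section are evaluations of Theorem 2. They are not simulation results.

*Example 1 (Bounded degree).* Let $h=0$, let $p$ be polynomial in $n$, and let $s$ be bounded. Each feature is then correlated with at most $c$ features. We have $k_t=\min(1,t\gamma)$ and $g(k)=\gamma-1+k/2$, which gives the four phases in Table 2. Once a fourth direction can be learned, all further directions can be learned too.

**Table 2.** Limiting minimax error in Example 1 with $\Delta=4$ ($\ll$ denotes separation by a power of $n$)

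| Sample size | $N$ | $\kappa=9$ | $\kappa=49$ |
|---|---|---|---|
| $n\ll c$ | $1$ | 11.5% | 28.8% |
| $c\ll n\ll c^{3/2}$ | $2$ | 3.9% | 14.9% |
| $c^{3/2}\ll n\ll c^2$ | $3$ | 2.6% | 8.1% |
| $c^2\ll n$ | $\infty$ | 2.3% | 2.3% |

*Example 2 (Bounded absolute row sums).* Let $h=1$, $\gamma>0$ and $\sigma<\theta$. Then
$$N=\Big\lceil\frac{\theta-\sigma}{2\gamma}\Big\rceil$$
whenever the ratio is not an integer. Every positive integer occurs, so there are infinitely many phase transitions.

## 5. Discussion

The depth of covariance-insured screening has a statistical meaning. Each of the first $N$ directions lowers the worst-case error by an amount fixed by the condition number, and in the worst case no method gains anything further. The bounded-$C_{h,p}$ setting of Li et al. (2016) has $h<1$ and $\gamma=0$, so it lies in the phase $N=\infty$ whenever $\sigma<\theta$.

We have not determined the error on the boundaries excluded by (A6), or the speed of convergence within a phase. The thresholds and the sample splitting were chosen for the proofs and are likely to be conservative in small samples. Growing condition numbers and class-specific covariance matrices also remain open.

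## Appendix A. Proofs of the main results

The letter $C$ denotes constants that do not depend on $n$ or on the parameter in $\Theta_n$. All statements are for large $n$, uniformly over $\Theta_n$. We write $I(\cdot\,;\cdot)$ for mutual information and use the following standard facts.

**(F1)** Let $\hat\Sigma$ average $n_1$ outer products of independent $N(0,\Sigma)$ vectors, with $\|\Sigma\|\le2\kappa$. For unit vectors $x,y$ and $\lambda\le1$,
$$P\big(|x'(\hat\Sigma-\Sigma)y|>\lambda\big)\le2e^{-n_1\lambda^2/C}.$$
This applies to the pooled covariance of a batch, with $n_1=2n_0-2$.

**(F2)** A 1-Lipschitz function of an $N(0,\Psi)$ vector exceeds its median by more than $\lambda$ with probability at most $e^{-\lambda^2/(2\|\Psi\|)}$. If $\|\Psi\|\le1$, an $n_1\times K$ matrix with independent $N(0,\Psi)$ rows has norm above $\sqrt{n_1}+\sqrt K+\lambda$ with probability at most $e^{-\lambda^2/2}$.

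**(F3)** If $\Psi_0$ and $\Psi_1$ have spectra in $[1/2,\kappa]$, then $\mathrm{KL}(N(0,\Psi_1)\,\|\,N(0,\Psi_0))\le C\|\Psi_1-\Psi_0\|_F^2$.

**(F4)** (Donsker–Varadhan.) If $\mathbb Ee^{\phi(u,d)}\le e^{a}$ for every fixed $d$, then $\mathbb E\phi(u,\mathcal D)\le I(u;\mathcal D)+a$ for every random $\mathcal D$.

**(F5)** If $|\nu|\le\lambda$, then $\eta_\lambda(x+\nu)$ lies between $0$ and $x$, and differs from $x$ by at most $\min(|x|,\lambda+|\nu|)$.

**Proof of Lemma 1.** We have $\Delta(\mathcal U)^2=\max_{w\in\mathcal U}(2w'\delta-w'\Sigma w)$. Therefore
$$\Delta(\mathcal K_t)^2=\Delta_p^2-\min_q\ \delta'\Sigma^{-1}q(\Sigma)^2\delta,\tag{A.1}$$
where $q$ ranges over polynomials of degree at most $t$ with $q(0)=1$.

Let $T_t$ be the Chebyshev polynomial, and put
$$T=T_t\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),\qquad q_*(x)=T^{-1}T_t\Big(\frac{\lambda_++\lambda_--2x}{\lambda_+-\lambda_-}\Big).$$
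Then $|q_*|\le1/T$ on $[\lambda_-,\lambda_+]$. The identity $T_t(\cosh x)=\cosh tx$ gives $1-T^{-2}=e_t(\lambda_+/\lambda_-)^2$. This proves (i).

For (ii), let $x_0<\dots<x_t$ be the points of $[\lambda_-,\lambda_+]$ at which $q_*(x_i)=(-1)^i/T$. Let $l_i$ be the value at $0$ of the $i$th Lagrange polynomial for these points. Its sign is $(-1)^i$. Every admissible $q$ satisfies $\sum_il_iq(x_i)=1$, and taking $q=q_*$ gives $\sum_i|l_i|=T$. By the Cauchy–Schwarz inequality, $\sum_i|l_i|q(x_i)^2\ge1/T$.

Take $\Sigma=\operatorname{diag}(x_i)$ and $\delta_i=(x_i|l_i|/T)^{1/2}$. Then $\Delta_p=1$ and the minimum in (A.1) is $T^{-2}$. The matrix of $\Sigma$ in the Gram–Schmidt basis of $\delta,\Sigma\delta,\dots,\Sigma^t\delta$ is the required $J$. ∎

### A.1. Upper bounds

**Lemma 6.** *Let $\Sigma$ have spectrum in $[1/(2\kappa),2\kappa]$ and $C_{h,p}(\Sigma)\le4c$. Let $v_t$ be a fixed unit vector with $K$ nonzero entries, where $K$ is at most a fixed power of $n$. Put $\rho=c\max(\alpha,\tau^2)^{1-h}$. With probability tending to one, the vector $w$ in step 3 satisfies*
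$$\|w-\Sigma v_t\|^2\le\begin{cases}Cc\,\tau^{2-h}K^{h/2},&h\ge1,\\[2pt] C\min\big\{c\,\tau^{2-h}K^{h/2}+c\,\tau\alpha^{1-h}K^{1/2},\ \rho+\rho^2\big\},&h<1.\end{cases}$$

**Proof.** Let $x_j=\Sigma_{Sj}$ and $\mathcal J=\{j:\|x_j\|_\infty>\alpha\}$. The set $\mathcal J$ is nonrandom and has size at most $4\kappa^2K/\alpha^2$, which is polynomial in $n$. We claim that, with probability tending to one,

- (a) $|(y_j-x_j)'v|\le\tau$ for all $j$;
- (b) $\|y_j-x_j\|_\infty\le\alpha$ for all $j\in\mathcal J$;
- (c) $\|z_j\|\le\tau$ for all $j\notin\mathcal J$.

Parts (a) and (b) follow from (F1) and union bounds.

For (c), condition on the centered observations of feature $j$. Gaussian regression gives $y_j=(\hat\Sigma_{jj}/\Sigma_{jj})x_j+\nu$, where $\nu$ is centered Gaussian with covariance of norm at most $C\hat\Sigma_{jj}/n_0$. By (F1) we may assume that $\hat\Sigma_{jj}\le\frac32\Sigma_{jj}$ for all $j$. For $j\notin\mathcal J$, the norm $\|z_j\|$ is then at most the distance from $\nu$ to the cube $[-\alpha/2,\alpha/2]^S$. This distance has median zero, since $Ke^{-n_0\alpha^2/C}\to0$. By (F2), it exceeds $\tau$ with probability at most $e^{-n_0\tau^2/C}=o(1/p)$. This proves (c).

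On these events, $\Sigma v_t-\tilde w=(M_1+M_2)v$ for the following $p\times K$ matrices.

- Row $j$ of $M_1$ is $x_j-z_j$ if $j\in\mathcal J$, and is $x_j$ otherwise.
- Row $j$ of $M_2$ is $z_j$ if $j\in\mathcal J$ and $\|z_j\|\le\tau$, and is zero otherwise.

By (F5), the entries of $M_1$, $M_2$ and $M_1+M_2$ are bounded in magnitude by the corresponding $|\Sigma_{ji}|$. Those of $M_1$ are also bounded by $3\alpha$. By (a) and (F5),
$$|w_j-(\Sigma v_t)_j|\le\min\big\{|((M_1+M_2)v)_j|,\ 2\tau\big\}.\tag{A.2}$$

If $h\ge1$, the triangle inequality in $\ell_h$ gives
$$\|w-\Sigma v_t\|^2\le(2\tau)^{2-h}\|(M_1+M_2)v\|_h^h\le(2\tau)^{2-h}\,4c\,\|v\|_1^h .$$
The result follows because $\|v\|_1\le\sqrt K$.

Now let $h<1$. By (A.2),
$$\|w-\Sigma v_t\|^2\le2\min\big\{2\tau\|M_1v\|_1,\ \|M_1\|^2\big\}+2\|M_2\|^2 .$$
Each row and column of $M_1$ has $\ell_1$ norm at most $4c(3\alpha)^{1-h}$. Hence $\|M_1v\|_1\le Cc\alpha^{1-h}\sqrt K$ and $\|M_1\|\le C\rho$.

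Split $M_2=M_3+M_4$, where $M_3$ contains the entries of magnitude above $\lambda$. The rows of $M_3$ have norm at most $\tau$, and its columns have at most $4c\lambda^{-h}$ nonzero entries. Applying Cauchy–Schwarz in each row gives $\|M_3\|^2\le4c\tau^2\lambda^{-h}$. The Frobenius norm and the row and column sums give
$$\|M_4\|^2\le\min\big\{4cK\lambda^{2-h},\ (4c\lambda^{1-h})^2\big\}.$$
The choice $\lambda=\tau/\sqrt K$ yields $\|M_2\|^2\le Cc\tau^{2-h}K^{h/2}$. The choice $\lambda=\tau^2$ yields $\|M_2\|^2\le C(\rho+\rho^2)$. ∎

Since $\alpha=n^{-1/2+o(1)}$ and $\tau=n^{-\theta/2+o(1)}$, the bound in Lemma 6 is at most $n^{g(k)+o(1)}$ when $K\le n^{k+o(1)}$. Moreover,
$$g(\theta)=\begin{cases}\gamma-(1-h)\min(\theta,1/2),&h<1,\\ \gamma+(h-1)\theta,&h\ge1.\end{cases}\tag{A.3}$$
Thus $\rho=n^{g(\theta)+o(1)}$ when $h<1$.

**Proof of Theorem 3.** We first show that
$$R(\hat\psi)=\mathbb E\,\Phi\big(-\Delta(\hat{\mathcal U})/2\big)+o(1).\tag{A.4}$$
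Condition on $\hat{\mathcal U}$. By affine equivariance, we may take the projected classes to be $N(\pm d/2,I)$, where $\|d\|=\Delta(\hat{\mathcal U})$. Their dimension is at most $m+1=o(n_0)$. The estimated means and covariance are therefore consistent in norm, uniformly in $d$.

The conditional error is $\frac12\sum_\pm\Phi(-\hat w'(d/2\pm\hat\mu)/\|\hat w\|)$, where $\|\hat\mu\|=o_P(1)$ and $\|\hat w-d\|=o_P(1)(1+\|d\|)$. This equals $\Phi(-\|d\|/2)+o_P(1)$ uniformly over $\|d\|\ge\epsilon$, for each $\epsilon>0$. If $\|d\|<\epsilon$, every rule has error within $\epsilon$ of $1/2$. This proves (A.4), and with it the case $N=0$.

Let $N\ge1$, and fix a finite $t_*$ with $1\le t_*\le N$. We will show that
$$\Delta(\hat{\mathcal U})\ge(1-o_P(1))\,\Delta^{(t_*)}.\tag{A.5}$$
Together with (A.4), this proves the theorem. For $N=\infty$, let $t_*\to\infty$ and use Lemma 1(i).

*Standardization.* Let $\bar\delta$ be the mean difference on the unit-variance scale, and let $(\delta,\Sigma)$ now denote the parameters after step 1. The spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$. By (F1), with probability tending to one, $\Sigma=\Lambda\Gamma\Lambda$ and $\delta=\Lambda\bar\delta$ for a diagonal matrix $\Lambda$ with $\|\Lambda-I\|\le\tau$. On this event $\Sigma$ satisfies the conditions of Lemma 6.

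*Induction.* With probability tending to one, $\|\hat\delta-\delta\|_\infty\le\tau$. By (F5), $v_0$ then has at most $s$ nonzero entries. Since $\tau\sqrt s\to0$ and $\|\delta\|^2\ge\Delta^2/(2\kappa)$, we also have $\|v_0-\delta/\|\delta\|\|\to0$.

Suppose that $v_t$ is a unit vector with $K\le n^{k+o(1)}$ nonzero entries, and that $\|w-\Sigma v_t\|$ is at most a negative power of $n$. Put $q=\max(1,h)$. For $h\le1$, Hölder's inequality gives
$$\|x\|_1\le\Big(\sum_j|x_j|^h\Big)^{1/(2-h)}\|x\|^{2(1-h)/(2-h)} .$$
Applying this to the columns of $\Sigma$, or using (A2) directly when $h>1$, we get
$$\|\Sigma v_t\|_q\le C\sqrt K\,c^{1/\max(h,2-h)} .$$
Deleting all but the $K'$ largest entries of a vector $x$ changes it by at most $K'^{\,1/2-1/q}\|x\|_q$ in Euclidean norm. Also $\|\Sigma v_t\|\ge1/(2\kappa)$. It follows that $v_{t+1}$ has at most $n^{k^++o(1)}$ nonzero entries, where
$$k^+=\frac{2\gamma+\max(h,2-h)k}{2-h},$$
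and that $\|v_{t+1}-\Sigma v_t/\|\Sigma v_t\|\|=O(1/\log n)$.

It remains to check the assumed error bound for $t\le t_*-2$. If $g(\theta)<0$, then $h<1$, and Lemma 6 gives the bound $C(\rho+\rho^2)$ for every polynomial support size. If $g(\theta)\ge0$, then $g(k_t)<0$ forces $k_t<\theta$. The minimum in (3.1) has then not been active, so $v_t$ has at most $n^{k_t+o(1)}$ nonzero entries. Lemma 6 gives the bound $n^{g(k_t)+o(1)}$. In both cases induction yields
$$\Big\|v_t-\frac{\Gamma^t\bar\delta}{\|\Gamma^t\bar\delta\|}\Big\|=o_P(1),\qquad t<t_* .$$

*Conclusion.* Let $\Gamma_*$ be the compression of $\Gamma$ to $\operatorname{span}\{\Gamma^t\bar\delta:t<t_*\}$. The value $\Delta^{(t_*)}$ is attained at $w_*=\Gamma_*^{-1}\bar\delta/\|\bar\delta\|$, whose norm lies in $[1/\kappa,\kappa]$. The spectrum of $\Gamma_*$ lies in the same interval. By the Cayley–Hamilton theorem, $w_*$ is therefore a combination of the vectors $\Gamma^t\bar\delta/\|\Gamma^t\bar\delta\|$, $t<t_*$, with bounded coefficients. The same combination of the $v_t$ lies in $\hat{\mathcal U}$ and is within $o_P(1)$ of $w_*$. Since $\|\Lambda-I\|\to0$, (A.5) follows. ∎

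### A.2. Lower bounds

Consider $L$ groups of $Q$ coordinates each. In group $i$, choose a coordinate $j_i$ and a sign uniformly at random, independently across groups. Let $u$ be the unit vector with entries $\pm L^{-1/2}$ at the chosen coordinates, and let $u^{(i)}$ be its part in group $i$. The entropy of $u$ is $H=L\log(2Q)$.

**Lemma 7.** *Let $\mathcal D$ be any random element.*

*(i) If $\Pi$ is an orthogonal projection of rank at most $K$ determined by $\mathcal D$, then $\mathbb E\|\Pi u\|^2\le16\{I(u;\mathcal D)+K\}/H$.*

*(ii) If $\lambda>0$ and $\tilde S$ is a set determined by $\mathcal D$ with $|\tilde S|\le Qe^{-\lambda}$, then $\mathbb E\|u_{\tilde S}\|^2\le\{I(u;\mathcal D)+1\}/(\lambda L)$.*

**Proof.** For $x\in\mathbb R^Q$,
$$\frac1Q\sum_j\cosh x_j\le1+\frac{\cosh\|x\|-1}{Q}\le\exp\frac{2\|x\|^2}{\log 2Q}.$$
The first inequality follows from the power series of $\cosh$. For the second, use $\cosh y\le e^y$ when $y=\|x\|\ge\frac12\log2Q$. Otherwise use $\cosh y-1\le y^2e^y/2$ and $\sqrt{2Q}\ge\log 2Q$.

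Multiplying over groups gives $\mathbb Ee^{x'u}\le e^{2\|x\|^2/H}$ for every $x\in\mathbb R^{LQ}$. For fixed $\Pi$ and an independent standard normal vector $\nu$,
$$\mathbb Ee^{H\|\Pi u\|^2/16}=\mathbb Ee^{\sqrt{H/8}\,\nu'\Pi u}\le\mathbb Ee^{\|\Pi\nu\|^2/4}\le2^{K/2}.$$
Now (F4) gives (i). For fixed $\tilde S$, independence of the groups gives $\mathbb Ee^{\lambda L\|u_{\tilde S}\|^2}\le\exp(e^\lambda|\tilde S|/Q)\le e$. Then (F4) gives (ii). ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 3 and Lemma 1(i). For $N=\infty$, the lower bound is the Bayes error at a parameter with $\Delta_p=\Delta$. For finite $N$, we fix a small $\epsilon>0$ below and take
$$L=\min\{\lfloor n^{\theta+\epsilon}\rfloor,\lfloor p/4\rfloor\},\qquad Q=\lfloor p/(4L)\rfloor .$$
By (A5),
$$L/n^\theta\to\infty,\qquad H/n\to\infty.\tag{A.6}$$

*The case $N=0$.* Choose $\epsilon<\sigma-\theta$, and take $\Sigma=I$, $\mu_1=\Delta u$ and $\mu_2=0$. The mutual information between $u$ and the training data is at most $n\Delta^2/2=o(H)$. Let $\tilde u$ be a draw from the posterior, conditionally independent of $u$. Lemma 7(i) gives $\mathbb E(u'\tilde u)^2\to0$. The expected $\chi^2$ divergence of the predictive law of class 1 from $N(0,I)$ is $\mathbb Ee^{\Delta^2u'\tilde u}-1$, which tends to zero. Hence the Bayes risk tends to $1/2$.

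From now on $1\le N<\infty$, so that $g(k_{N-1})>0$. Fix $1<\lambda_-<\lambda_+<\kappa$. Take $J$ from Lemma 1(ii) with $t=N$, and write $a_t=J_{tt}$ and $b_t=J_{t,t+1}$. We will replace each index of $J$ by a layer of features, and hide the last layer.

*Step 1: the known layers.* Let $k_t'$ follow recursion (3.1) with $\gamma$ replaced by some $\gamma'<\gamma$. Choose $\gamma'$ so close to $\gamma$ that the $k_t'$ are nondecreasing and $k=k'_{N-1}$ satisfies $g(k)>0$. If $\gamma>0$, take $\gamma'>0$. If $\gamma=0$, finiteness of $N$ forces $h>1$ and $\sigma>0$, and a small negative $\gamma'$ works. Fix $\epsilon<g(k)$.

Let $K_0$ be the largest power of two not exceeding $s/2$. For $1\le t<N$, let $K_t$ be the larger of $K_0$ and the largest power of two not exceeding $n^{k'_t}$. Then $K_t=n^{k_t'+o(1)}$, $K_t\le n^\theta$, and $K_t$ divides $K_{t+1}$. Take disjoint sets $V_t$ of sizes $K_t$, with union $V$. Let $u_t$ be the positive unit vector that is constant on $V_t$ and zero elsewhere.

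Define a symmetric block tridiagonal matrix $A$ on $V$, with diagonal blocks $a_tI$ and the following $K_{t+1}\times K_t$ subdiagonal blocks $B_t$.

- If $h\le1$, split $V_{t+1}$ into $K_t$ equal parts. Column $i$ of $B_t$ equals $b_t(K_t/K_{t+1})^{1/2}$ on part $i$ and is zero elsewhere.
- If $h>1$, every entry of $B_t$ equals $b_t(K_tK_{t+1})^{-1/2}$.

In both cases $\|B_t\|=b_t$, $B_tu_t=b_tu_{t+1}$ and $B_t'u_{t+1}=b_tu_t$. The sum of $h$th powers in a column is $b_t^h(K_{t+1}/K_t)^{1-h/2}$ in the first case and $b_t^hK_{t+1}^{1-h/2}K_t^{-h/2}$ in the second. The row sums are no larger. By the recursion, all these sums are at most $n^{\gamma'+o(1)}=o(c)$.

*Step 2: the hidden layer.* Write $S=V_{N-1}$, $K=K_{N-1}$ and $b=b_{N-1}$. If $h\ge1$, let $\ell=K$. If $h<1$, let $\ell$ be the smaller of $K$ and the least power of two that is at least $(Kn^\xi)^{1/2}$. Put
$$D=L\ell/K,\qquad \omega=b/\sqrt{\ell D}.$$
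When $\ell<K$ we have $\ell^2\ge Kn^\xi$. Then (A.6) and $K\le n^\theta$ give
$$n\omega^2\to0,\qquad n/D^2\to0.\tag{A.7}$$

Add $LQ$ hidden features, and draw $u$ on them as above. Split $S$ into $\ell$ equal parts. Independently for each group $i$, form $S_i\subset S$ by choosing one uniform element from each part. Put $Z_i=(u^{(i)},S_i)$.

Call the draw *regular* if each element of $S$ lies in at most $(1+n^{-1/8})D$ of the sets $S_i$. If $\ell=K$, every draw is regular. If $\ell<K$, each count is binomial with mean $D\ge\sqrt n$. Chernoff's bound then gives
$$P\big\{\text{some count exceeds }(1+n^{-1/8})D-1\big\}\le Ke^{-n^{1/4}/12}\to0.\tag{A.8}$$

For a regular draw, let $B$ be the $LQ\times|V|$ matrix whose row $j_i$ equals $\omega\operatorname{sgn}(u_{j_i})$ on $S_i$, with all other entries zero. For other draws let $B=0$. Set
$$\Sigma_B=\begin{pmatrix}A&B'\\ B&a_NI\end{pmatrix},\qquad \mu_2=0,\qquad \mu_1=\delta=\frac{\Delta\,u_0}{\sqrt{(J^{-1})_{00}}}.$$

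The row and column sums give $\|B\|^2\le(1+n^{-1/8})b^2$. Let $y$ be the vector of norms of $x$ on the $N+1$ layers. Then $x'\Sigma_Bx$ lies between $y'J_-y-o(1)\|x\|^2$ and $y'Jy+o(1)\|x\|^2$, where $J_-$ is $J$ with its off-diagonal signs reversed. Since $J_-$ and $J$ are similar, $\Sigma_B$ has spectrum in $[1,\kappa]$. The same holds if some rows of $B$ are set to zero.

For a regular draw, $Bu_{N-1}=bu$. The compression of $\Sigma_B$ to the span of $u_0,\dots,u_{N-1},u$ is therefore $J$, and $\Delta_p\ge\Delta$. The span of $u_0,\dots,u_{N-1}$ is invariant under $A$, so
$$\Delta_V:=(\delta_V'A^{-1}\delta_V)^{1/2}=e_N(\lambda_+/\lambda_-)\,\Delta.\tag{A.9}$$

Since $\ell\le D$, the sum of $h$th powers in any row or column of $B$ is at most
$$2D\omega^h=2b^h(L/K)^{1-h/2}\ell^{1-h}\le n^{\gamma-g(k)+\epsilon+o(1)}=o(c).$$
Here we used $\ell=n^{k-(k-\xi)_+/2+o(1)}$ for $h<1$, and $\ell=n^{k+o(1)}$ for $h\ge1$.

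*Step 3: embedding in $\Theta_n$.* The diagonal of $\Sigma_B$ does not depend on $B$. For each feature $j$, add an independent variable $X_j^\circ\sim N(0,1+\kappa-(\Sigma_B)_{jj})$. Replace $X_j$ by the two features $(X_j\pm X_j^\circ)/\sqrt{1+\kappa}$. This produces at most $2Nn+p/2\le p$ features, and we fill the remaining positions with independent standard normals.

All variances are now one, and the spectrum lies in $[2/(1+\kappa),2\kappa/(1+\kappa)]$. The mean difference has $2K_0\le s$ nonzero entries. For regular draws, $C_{h,p}\le2+o(c)\le c$, so these draws belong to $\Theta_n$. The transformation is invertible and the added variables carry no information. It therefore suffices to bound the Bayes risk in the model of Step 2.

*Step 4: the data reveal little about $u$.* Let $\mathbb X$ consist of $n'=2n+1$ independent $N(0,\Sigma_B)$ vectors. We claim that
$$I(u;\mathbb X)=o(H).\tag{A.10}$$
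If $\ell=K$, then $\|B\|_F=b$. Comparing with $B=0$ and using (F3) gives $I(u;\mathbb X)\le Cn=o(H)$.

Let $\ell<K$, and write $Z_{-i}=(Z_{i'})_{i'\ne i}$. By independence of the groups,
$$I(u;\mathbb X)\le\sum_{i=1}^LI(u^{(i)};\mathbb X\mid Z_{-i}).$$
Values of $Z_{-i}$ for which some count exceeds $(1+n^{-1/8})D-1$ contribute $o(\log2Q)$ to the $i$th term, by (A.8). Fix any other value of $Z_{-i}$. The draw is then regular whatever $Z_i$ is. Let $P_0$ be the law of $\mathbb X$ when the rows of $B$ in group $i$ are set to zero. The conditional information is at most the largest divergence from $P_0$ of the law of $\mathbb X$ given $u^{(i)}$ and $Z_{-i}$.

Fix $u^{(i)}$ and put $j=j_i$. The features other than $j$ have the same joint law as under $P_0$, with some covariance $\Sigma_{-j}$ that does not depend on $S_i$. Given these features and $S_i$, the $n'$ observations of feature $j$ have law $N(Wx,\sigma_x^2I)$. Here

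- $x=\pm\omega\mathbb 1_{S_i}\in\mathbb R^S$;
- $W$ has rows $(\Sigma_{-j}^{-1}X_{-j})_S$, which are independent Gaussian vectors with covariance of norm at most one;
- $\sigma_x^2\ge1$ and $0\le a_N-\sigma_x^2\le\|x\|^2=b^2/D$.

Under $P_0$, the conditional law is $N(0,a_NI)$.

Suppose that $\|W\|^2\le9n'$, and put $\lambda=18n'$. We can generate the observations as $Wy^\circ+\nu$, where, independently given $x$,
$$y^\circ\sim N(x,I/\lambda),\qquad \nu\sim N(0,\sigma_x^2I-WW'/\lambda).$$
The same representation holds under $P_0$, with $x=0$ and variance $a_N$. Apply data processing, the chain rule and convexity. Bound the divergence of $y^\circ$ by $\log(1+\chi^2)$, and that of $\nu$ by (F3). The conditional divergence is then at most
$$\log\mathbb E\,e^{\lambda\omega^2|S_i\cap\tilde S_i|}+Cn/D^2,$$
where $\tilde S_i$ is an independent copy of $S_i$. The overlap is binomial with parameters $\ell$ and $\ell/K$. By (A.7), the first term is at most
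$$\frac{\ell^2}{K}\big(e^{\lambda\omega^2}-1\big)\le\frac{Cn\ell^2\omega^2}{K}=\frac{Cnb^2}{L}.$$

If $\|W\|^2>9n'$, convexity bounds the conditional divergence by $C(\|W\|^2+n)$. By (F2), this event contributes $o(1)$ in expectation. Summing over $i$ gives $I(u;\mathbb X)\le Cn+o(L)+o(H)$, which proves (A.10).

*Step 5: the hidden features do not affect the score.* Write $\mathbb X=(\mathbb X_0,x)$, where $x$ is the last observation. Put
$$\Omega=\Sigma_B^{-1},\qquad \beta=(A^{-1}\delta_V,0),\qquad r=\delta-\Sigma_B\beta=(0,-B\beta_V).$$
The vector $\beta$ is a combination of $u_0,\dots,u_{N-1}$, so $r$ is a bounded multiple of $u$. Define
$$G=r'\Omega x=(\Omega\delta-\beta)'x,\qquad F=\mathbb E(G\mid\mathbb X).$$
We claim that $\mathbb EF^2\to0$.

Let $\tilde Z$ be a draw from the posterior of $Z=(Z_i)$ given $\mathbb X$, conditionally independent of $Z$. Tildes denote quantities computed from $\tilde Z$. The prior is finitely supported, so $F$ is smooth in $x$, and $F$ and its gradient grow at most polynomially. Differentiating the posterior weights gives
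$$\nabla_xF=\mathbb E\big\{\tilde\Omega\tilde r-(\tilde G-F)\tilde\Omega x\ \big|\ \mathbb X\big\}.$$
Gaussian integration by parts in $x$, conditionally on $(Z,\mathbb X_0)$, yields
$$\mathbb EF^2=\mathbb E(GF)=\mathbb E(r'\nabla_xF)=\mathbb E(r'\tilde\Omega\tilde r)-\mathbb E\big\{(\tilde G-F)\,r'\tilde\Omega x\big\}.$$

Let $\zeta=(\tilde B'r_{V^c},0)$, which is supported on $S$. Since $r$ vanishes on $V$, we have $\Sigma_{\tilde B}r=a_Nr+\zeta$. Equivalently,
$$a_N\tilde\Omega r=r-\tilde\Omega\zeta .$$
Also $r'\tilde r=-\zeta'\beta$ and $\tilde\Omega\tilde r=\tilde\Omega\delta-\beta$. Finally, $\mathbb E\{(\tilde G-F)r'x\}=0$, because $\mathbb E(\tilde G\mid Z,\mathbb X)=F$. Substituting these identities gives
$$a_N\,\mathbb EF^2=-\mathbb E(\zeta'\tilde\Omega\delta)+\mathbb E\big\{(\tilde G-F)\,\zeta'\tilde\Omega x\big\}.\tag{A.11}$$

We have $\|\zeta\|\le C\|\Pi u\|\le C$, where $\Pi$ projects onto the range of $\tilde B$ and has rank at most $K\le n$. By data processing, $I(u;\tilde Z)\le I(u;\mathbb X)$. Lemma 7(i), (A.6) and (A.10) therefore give $\mathbb E\|\zeta\|^2\to0$. So the first term of (A.11) tends to zero.

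For the second term, note that $\mathbb E(\tilde G-F)^2\le\mathbb EG^2\le C$. The joint law of $(Z,\tilde Z,\mathbb X)$ is invariant under permutations of the $n'$ observations. Hence
$$\mathbb E(\zeta'\tilde\Omega x)^2=\frac{1}{n'}\,\mathbb E\|\tilde W\zeta_S\|^2\le\frac{1}{n'}\,(\mathbb E\|\tilde W\|^4)^{1/2}(\mathbb E\|\zeta\|^4)^{1/2},$$
where $\tilde W$ is the $n'\times K$ matrix with rows $(\tilde\Omega X)_S$, one for each observation $X$.

The pair $(\tilde Z,\mathbb X)$ has the same law as $(Z,\mathbb X)$. Given $\tilde Z$, the rows of $\tilde W$ are therefore independent $N(0,\tilde\Omega_{SS})$. By (F2), $\mathbb E\|\tilde W\|^4\le Cn'^2$. The second term of (A.11) also tends to zero, and the claim follows.

*Step 6: the Bayes risk.* The means are known, so subtracting them reduces the training data to $\mathbb X_0$. Let $f(\mathbb X_0,x)$ be the marginal density of $\mathbb X$. The Bayes risk is
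$$\frac12\int\min\{f(\mathbb X_0,x),\ f(\mathbb X_0,x-\delta)\}.$$
Factor $f=\varphi(x_V)f_1(\mathbb X_0,x)$, where $\varphi$ is the $N(0,A)$ density and $f_1$ is the conditional density given $x_V$. Then
$$\delta'\nabla_x\log f_1=-\mathbb E(\delta'\Omega x\mid\mathbb X)+\beta'x=-F .$$
Integrate along the segment from $x-\delta$ to $x$, change variables, and apply Cauchy–Schwarz. This gives
$$\int\varphi(x_V-\delta_V)\,\big|f_1(\mathbb X_0,x-\delta)-f_1(\mathbb X_0,x)\big|\le\int_0^1\mathbb E\Big\{|F|\,\frac{\varphi(x_V-t\delta_V)}{\varphi(x_V)}\Big\}dt\le e^{\Delta_V^2/2}(\mathbb EF^2)^{1/2}.$$
The right side tends to zero by Step 5. The Bayes risk is therefore
$$\frac12\int\min\{\varphi(x_V),\ \varphi(x_V-\delta_V)\}\,dx_V+o(1)=\Phi(-\Delta_V/2)+o(1).$$

Irregular draws have vanishing probability by (A.8). The minimax risk over $\Theta_n$ is thus at least $\Phi(-\Delta_V/2)-o(1)$. Use (A.9) and let $\lambda_+/\lambda_-\uparrow\kappa$ to finish the proof. ∎

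**Proof of Corollary 4.** Theorem 3 gives such a rule when $N=\infty$. Theorem 2 excludes one when $N<\infty$, because then $e_N(\kappa)<1$.

It remains to identify when $N=\infty$. Let $\sigma<\theta$. If $\gamma>0$, or if $h>1$ and $\sigma>0$, then $k_t=\theta$ for large $t$. In that case $N=\infty$ exactly when $g(\theta)<0$, and (A.3) applies. In all other cases $\gamma=0$, $k_t=\sigma$ for all $t$, and $g(\sigma)<0$. ∎

**Proof of Theorem 5.** We have $|\hat S|\le(m+1)n^{\log n}=p^{o(1)}$ and $\Delta(\hat S)\ge\Delta(\hat{\mathcal U})$. By (A.5) and Lemma 1(i), $\hat S$ retains at least the stated share.

The converse is trivial for $N=\infty$. For finite $N$, use the priors in the proof of Theorem 2. For $N\ge1$, replace each selected feature by the feature of Step 2 from which it was built, if there is one. This does not increase $|\tilde S|$ or decrease $\Delta(\tilde S)$.

Since $\xi>0$, we have $Q=p^{1-o(1)}$. Lemma 7(ii) applies with $\lambda=(\epsilon_0/2)\log p$, for which $\lambda L\ge\epsilon_0H/2$. The information about $u$ is $o(H)$, so $\mathbb E\|u_{\tilde S}\|^2\to0$.

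If $N=0$, then $\Delta(\tilde S)=\Delta\|u_{\tilde S}\|$, and the result follows. If $N\ge1$, put $S'=\tilde S\cup V$. Since $\delta=\Sigma_B\beta+r$ and $\beta'r=0$,
$$\Delta(\tilde S)^2\le\Delta(S')^2=\Delta_V^2+r_{S'}'\{(\Sigma_B)_{S'S'}\}^{-1}r_{S'}\le\Delta_V^2+C\|u_{\tilde S}\|^2 .$$
Regular draws have $\Delta_p\ge\Delta$. The prior average of $\mathbb E\{\Delta(\tilde S)/\Delta_p\}$ over these draws is therefore at most $e_N(\lambda_+/\lambda_-)+o(1)$. Let $\lambda_+/\lambda_-\uparrow\kappa$. ∎

## References

Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems in sublinear time. *Proc. ITCS*. arXiv:1809.02995.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli* **10** 989–1010.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* **36** 2577–2604.

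Cai, T. T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* **106** 1566–1577.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* **81** 675–705.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

Chung, D. and Keleş, S. (2010). Sparse partial least squares classification for high dimensional data. *Stat. Appl. Genet. Mol. Biol.* **9** Article 17.

Fan, J. and Fan, Y. (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist.* **36** 2605–2637.

Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. *Ann. Statist.* **41** 2537–2571.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* **33** 181–193.

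Helland, I. S. (1988). On the structure of partial least squares regression. *Comm. Statist. Simulation Comput.* **17** 581–607.

Ingster, Yu. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. *Philos. Trans. R. Soc. A* **367** 4427–4448.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* **173** 859–929.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* **84** 149–173.

Li, Y., Hong, H., Kang, J., He, K., Zhu, J. and Li, Y. (2016). Classification with ultrahigh-dimensional features. arXiv:1611.01541.

Mai, Q., Zou, H. and Yuan, M. (2012). A direct approach to sparse discriminant analysis in ultra-high dimensions. *Biometrika* **99** 29–42.

Nemirovsky, A. S. (1992). Information-based complexity of linear operator equations. *J. Complexity* **8** 153–175.

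Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* **39** 1241–1265.

Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *J. Mach. Learn. Res.* **14** 899–925.
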